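# Identification of Continuous-Time Entry Games with Unrestricted Unobserved States and Equilibrium Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continuous-time entry and exit games in which firms observe profit shocks that the researcher does not. The shocks are bounded and exogenous but otherwise unrestricted. They may have any dimension and any serial dependence, and they may be correlated with the covariates and the initial market structure. Markets may play different equilibria and may change equilibrium over time. We show that if each firm's incentive to be active is strictly monotone in the presence of its rivals, then entry and exit dates over a window of any length identify the entry costs and the entire distribution of the latent hazard process. Competitive effects are identified up to an error that is exponentially small in the length of the window, and exactly when the window is unbounded. No instrument, rank condition or completeness condition is used, and uniformly consistent estimators exist. Identification fails for a single agent, and it fails for a simultaneous-move game observed over finitely many periods.

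## 1 Introduction

This paper shows that continuous-time entry games remain identified when two standard assumptions are dropped. The first is that the researcher observes every persistent state variable. The second is that all markets play the same equilibrium. Both are maintained by the two-step estimator of Arcidiacono, Bayer, Blevins and Ellickson (2016), henceforth ABBE, by the nested pseudo likelihood estimator of Blevins and Kim (2024), and in the identification analysis of Blevins (2025).

Neither assumption is harmless. Persistent unobserved demand makes incumbency persistent, which resembles a sunk cost. It also draws rivals into the same markets, which masks competition (Aguirregabiria, Collard-Wexler and Ryan, 2021). As for the second assumption, Blevins and Kim (2024) exhibit a continuous-time duopoly with three equilibria, and Blevins and Jeong (2026) find that multiplicity concentrates in economically relevant regions.

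Earlier solutions restrict the unobservables or rely on instruments. Kasahara and Shimotsu (2009) and Luo, Xiao and Xiao (2022) allow finitely many latent types or equilibria under rank conditions. Hu and Shum (2012) allow a Markov unobservable under injectivity conditions. Aguirregabiria, Gu and Luo (2021) identify switching costs in single-agent models with time-invariant fixed effects. Berry and Compiani (2023) use instruments to handle serial correlation and in general obtain identified sets. In continuous time, Abbring and van den Berg (2003) use the timing of events to separate causal effects from time-invariant heterogeneity. Abbring and Yu (2026) identify a stopping game with time-invariant heterogeneity and a common Lévy shock. To our knowledge, no earlier result point identifies a dynamic game while leaving the dynamics of the unobservables and the selection of equilibrium free.

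Our argument starts from the likelihood of fully observed data used by ABBE and by Blevins and Kim (2024). Inserting a rapid closed sequence of moves into a history multiplies its likelihood by a product of hazards, and this identifies the joint distribution of all such products. A product determines a firm's entry and exit hazards only up to interchanging them, and only if the entry cost is known. Strategic interaction supplies the entry cost and resolves most of the interchanges. A combinatorial argument shows that holding times resolve the rest.

Products of rates around cycles are familiar from Kolmogorov's reversibility criterion (Kelly, 1979) and from inference on partially observed Markov networks (van der Meer, Ertel and Seifert, 2022). The passage from hazards to payoffs follows Hotz and Miller (1993) and ABBE. That switching costs can be recovered from choice probabilities alone is known in discrete time (Komarova, Sanches, Silva Junior and Srisuma, 2018).

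Section 2 presents the model and a running example. Section 3 gives the identification and estimation results. Section 4 shows that they fail without strategic interaction and in discrete time. Section 5 concludes, and the Appendix contains the proofs.

## 2 Model

### 2.1 Setting

**States and moves.** There are $N\ge2$ firms. The market structure at time $t$ is $X_t\in\{0,1\}^N$, where 1 means active. We write $x^i$ for the state obtained from $x$ by switching firm $i$. From the viewpoint of firm $i$ we write $x=(a,y)$, where $a$ is its own status and $y$ lists those of its rivals. The relation $y<y'$ means that $y\le y'$ componentwise and $y\ne y'$.

Firm $i$ may switch at the arrival times of a Poisson process with rate $\lambda_i>0$. At each arrival it privately draws payoffs $\varepsilon_0$ for staying and $\varepsilon_1$ for switching. Firms discount at rate $\rho>0$.

**Information.** The firms share exogenous information, represented by an arbitrary filtration $(\mathcal G_t)$ satisfying the usual conditions. It can contain demand and cost shocks, news about the future, and payoff-irrelevant signals that select an equilibrium. The initial state $X_0$ is $\mathcal G_0$-measurable. The researcher observes only $X$ and an adapted càdlàg covariate process $S$, which may be trivial.

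**Payoffs.** Firm $i$ pays $c_i$ on entry and earns the flow $u_{it}(x)$ in state $x$. As usual, scrap values and the flow payoffs of inactive firms are set to zero (see Aguirregabiria and Suzuki, 2014, for why some such restriction is needed).

**Assumption 1 (Private shocks).** The shocks are integrable and i.i.d. across firms and arrivals. The distribution function $F$ of $\varepsilon_0-\varepsilon_1$ is strictly increasing, and $\ln F$ is strictly concave. The shock distribution, $\rho$ and the $\lambda_i$ are known.

**Assumption 2 (Exogeneity).** The arrival processes, the private shocks and $\mathcal G_\infty$ are independent. The flows $u_{it}(x)$ are bounded and $(\mathcal G_t)$-progressively measurable.

Logit and probit shocks satisfy Assumption 1.

**Example 1.** Add an unobserved term to the model of Blevins and Kim (2024). Shocks are logit, $c_i=\theta_{EC}$, and
$$u_{it}(1,y)=\theta_{RS}\ln S_t-\theta_{RN}\ln(1+|y|)-\theta_{FC,i}+\omega_{it},$$
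where $|y|$ counts active rivals. The distribution of the process $(\omega_{1t},\dots,\omega_{Nt})$ and its dependence on $S$ and $X_0$ are unknown. ∎

### 2.2 Bellman Equation and Equilibrium

Say that a process $Y$ has *driver* $b$ if $Y_t+\int_0^tb_s\,ds$ is a $(\mathcal G_t)$-martingale. Let $G(v)=\mathrm E\max\{\varepsilon_0,v+\varepsilon_1\}$, so that $G'=F$.

**Definition 1.** An *equilibrium* consists of bounded, adapted, càdlàg values $V_{it}(x)$ and switching hazards
$$q_{it}(x)=\lambda_iF(v_{it}(x)),\qquad v_{it}(x)=V_{it}(x^i)-V_{it}(x)-c_i(1-x_i),\tag{1}$$
such that $V_{it}(x)$ has driver
$$u_{it}(x)-\rho V_{it}(x)+\sum_{m\ne i}q_{mt}(x)\big[V_{it}(x^m)-V_{it}(x)\big]+\lambda_iG(v_{it}(x)).\tag{2}$$

When the information is generated by a finite Markov chain and values depend only on its current state, (2) is the Bellman equation of ABBE. In general, strategies depend on the current market structure and on the whole exogenous history. Conditional on $\mathcal G_\infty$, the process $X$ is a time-inhomogeneous Markov chain with hazards $q_t$.

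A *structure* consists of a filtration, payoffs, covariates, an initial state and an equilibrium. Assumptions 1 and 2 are maintained throughout.

### 2.3 Strategic Interaction

Let $d_{it}(y)=V_{it}(1,y)-V_{it}(0,y)$ be the value of being active. "Almost everywhere" refers to time and the sample point jointly.

**Assumption 3 (Ranking).** For each $i$ there is a constant $\chi_i\in\{-1,1\}$ such that $\chi_i[d_{it}(\mathbf 0)-d_{it}(\mathbf 1)]>0$ almost everywhere.

**Assumption 4 (Monotonicity).** For each $i$ there is a constant $\chi_i\in\{-1,1\}$ such that $\chi_i[d_{it}(y)-d_{it}(y')]>0$ almost everywhere, for all $y<y'$.

With $\chi_i=1$, Assumption 3 says that firm $i$ enters an empty market more readily than one containing all of its rivals. Assumption 4 says that each rival discourages its entry. The two coincide in a duopoly, and the researcher need not know $\chi_i$.

These are restrictions on equilibrium behavior. All the duopoly equilibria reported by Blevins and Kim (2024, Appendix D) satisfy them, including the unstable one. They also follow from conditions on primitives.

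**Proposition 1.** *In Example 1, every equilibrium satisfies Assumption 4 with $\chi_i=\operatorname{sign}\theta_{RN}$, whatever the process $\omega$, in each of the following cases:*

*(a) $N=2$, $0\le\theta_{EC}\le2\ln3$, and $\theta_{RN}\neq0$ is of any size.*

*(b) $N$ and $\theta_{EC}$ are arbitrary and $0<|\theta_{RN}|<\bar\theta$, where $\bar\theta>0$ depends only on $N$, $\rho$ and the $\lambda_i$.*

## 3 Identification

The data reveal the distribution of $(X_t,S_t)_{t\le T}$ across markets, where $0<T\le\infty$. Two structures are *observationally equivalent* if they imply the same distribution. They need not have the same filtration or the same number of latent variables.

### 3.1 Entry Costs and Hazards

Call the pair of states $(0,y)$ and $(1,y)$ of firm $i$ the *edge* $(i,y)$. Suppressing $t$, define
$$p_i(y)=q_i(0,y)\,q_i(1,y),\qquad A_i(y)=\tfrac12\ln\frac{q_i(0,y)}{q_i(1,y)}.$$
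The entry and exit hazards on an edge are then $\sqrt p\,e^{A}$ and $\sqrt p\,e^{-A}$.

A structure has *no mirror states* if $q_t$ lies almost everywhere in a Borel set of hazard arrays on which the map $q\mapsto(p_i(y))_{i,y}$ is injective. With finitely many exogenous states, this fails only if two of them have different hazards but exactly the same product on every edge.

**Theorem 1.** *Let two structures satisfy Assumption 3 and be observationally equivalent on $[0,T]$, for some $T>0$.*

*(a) They have the same entry costs $c_i$ and the same directions $\chi_i$.*

*(b) If both satisfy Assumption 4, they imply the same joint distribution of $X_0$ and $(S_t,q_t)_{t<T}$.*

*(c) The conclusion of (b) holds without Assumption 4 if one of the two structures has no mirror states.*

Part (b) recovers the joint distribution of the hazards of all firms, at all dates and in all market structures, including those the market is not currently in. It has no exceptional parameter values. Part (c) requires only the weak ranking in Assumption 3, and its extra condition concerns the true structure alone.

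**Remark on arrival rates.** With logit shocks, the $\lambda_i$ need not be known. The proof of (a) shows that the two structures have equal hazards on whichever of the edges $(i,\mathbf 0)$ and $(i,\mathbf 1)$ has the smaller product. That step does not use equality of the arrival rates. In the logit case, (1) implies
$$q_i(0,y)+q_i(1,y)=\lambda_i-(e^{c_i}-1)\,p_i(y)/\lambda_i.\tag{3}$$
Two points determine this line. Hence $(\lambda_i,c_i)$ is identified unless $\min\{p_{it}(\mathbf 0),p_{it}(\mathbf 1)\}$ is almost everywhere constant.

### 3.2 Flow Payoffs

Define
$$\hat u_{it}(y)=\mathrm E\big[u_{it}(1,y)\,\big|\,X_0,(S_s,q_s)_{s<t}\big],$$
regarded as a predictable function of $t$ and the path of $(X_0,S,q)$. Let $\bar\lambda=\sum_m\lambda_m$.

**Theorem 2.** *Under the conditions of Theorem 1(b) or (c), let $\bar V$ bound the values in both structures. Then, almost everywhere,*
$$|\hat u_{it}(y)-\hat u'_{it}(y)|\le4\bar\lambda\bar V e^{-\rho(T-t)}.$$
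*If $T=\infty$, then $\hat u=\hat u'$.*

No finer description of payoffs can be recovered in general. Project (2) onto the filtration generated by $(X_0,S,q)$. The processes $q$ and $v$ are adapted to it, so the result is an observationally equivalent structure whose payoffs are $\hat u$.

Theorem 2 places no functional form on payoffs. For example, the mean competitive effect $\mathrm E[u_{it}(1,y)-u_{it}(1,y')\mid S_t]$ is identified when $T=\infty$, even if the effect varies randomly across markets and over time.

**Example 1 (continued).** Here $\hat u_{it}(\mathbf 0)-\hat u_{it}(\mathbf 1)=\theta_{RN}\ln N$. Under Assumption 4, any window therefore identifies $\theta_{EC}$, and an unbounded window identifies $\theta_{RN}$. If in addition $\mathrm E[\omega_{it}\mid S_t]=0$ and $S_t$ is nondegenerate, an unbounded window identifies $\theta_{RS}$ and the $\theta_{FC,i}$. ∎

**Remark on permanent exit.** The error term in Theorem 2 comes only from the option to re-enter. Suppose instead that exit is permanent and vacant positions are offered to short-lived entrants. Then $V_{it}(0,y)=0$, and (2) holds for active firms only. The same proofs then identify $\hat u$ exactly on any window.

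### 3.3 Consistent Estimation

The unobservables can be arbitrarily irregular in time, but forward-looking values smooth them enough to permit estimation. Fix a constant $C$. Let $\mathcal S_C$ be the class of structures in which $|u_{it}(x)|\le C$, $|c_i|\le C$, and the inequalities of Assumption 4 hold with margin $1/C$. Let $\beta$ collect the entry costs and the average payoffs
$$\bar u_i(y)=\int_0^\infty te^{-t}\,\mathrm E\,u_{it}(1,y)\,dt.$$
In Example 1, $\beta$ determines $\theta_{EC}$ and $\theta_{RN}$.

**Proposition 2.** *Suppose $X$ is observed in $M$ i.i.d. markets at all multiples of $2^{-k_M}$ in $[0,T_M]$, where $k_M\to\infty$ and $T_M\to\infty$ at arbitrary rates. There is an estimator $\hat\beta_M$ such that, for every $\epsilon>0$,*
$$\sup_{\mathcal S_C}\Pr\big(|\hat\beta_M-\beta|>\epsilon\big)\to0.$$

We claim no rate of convergence. The proof of Theorem 1 uses histories with many closely spaced moves, so the worst-case rate may be very slow.

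## 4 The Roles of Interaction and Timing

### 4.1 Single Agent Models

Continuous observation alone does not separate sunk costs from persistent shocks.

**Proposition 3.** *Consider a single firm with entry cost $c$ and constant hazards. For every $c'<c$ there is a structure with entry cost $c'$ and a two-state Markov profit shock that is observationally equivalent to it on $[0,\infty)$.*

The construction applies firm by firm to a game without interaction, so Assumption 3 cannot be dropped from Theorem 1. It also shows that the distribution of a Markov chain in a random environment does not, in general, determine the distribution of its hazards.

### 4.2 Simultaneous Moves in Discrete Time

Now consider the discounted simultaneous-move game of Aguirregabiria and Mira (2007), with logit shocks and period payoffs
$$a_{it}\big[\pi_i(a_{-i,t})+\omega_{it}-c_i(1-a_{i,t-1})\big]+\varepsilon_{it}(a_{it}).$$

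**Proposition 4.** *Fix any strictly positive distribution of the action history $(a_0,\dots,a_n)$ and any $(\pi,c)$. There are a bounded exogenous process $\omega$, an initial condition and an equilibrium that reproduce this distribution exactly.*

A finite discrete-time panel thus says nothing about entry costs or competitive effects when the unobservables are unrestricted. By contrast, in the continuous-time duopoly of Proposition 1(a), an arbitrarily short window identifies the entry cost and the sign of the competitive effect.

## 5 Conclusion

When firms move asynchronously and the dates of their moves are observed, a sign restriction on strategic interaction can replace the usual restrictions on unobserved states and equilibrium selection. The unobservables must still be exogenous and commonly known to the firms, and entry costs must be constant. Rates of convergence, practical estimators and games with richer action sets remain open.

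## Appendix: Proofs

### A.1 Preliminary Results

**Hazards on one edge.** The inverse $H$ of $\ln F$ is strictly increasing and strictly convex on $(-\infty,0)$. Since $v_i(0,y)+v_i(1,y)=-c_i$, every edge of firm $i$ satisfies
$$H\big(\ln(\sqrt p/\lambda_i)+A\big)+H\big(\ln(\sqrt p/\lambda_i)-A\big)=-c_i.\tag{4}$$
The left side is strictly increasing in $p$ and in $|A|$. Hence $|A|=\alpha_i(p,c_i)$, where $\alpha_i$ is strictly decreasing in each argument.

By (1), $A_i(y)$ is a strictly increasing function of $d_i(y)$. Suppose that $\chi_i[d_i(y)-d_i(y')]>0$, so that $\chi_iA_i(y)>\chi_iA_i(y')$. The edge with the smaller product has the larger $|A|$. Therefore
$$p_i(y)\le p_i(y')\ \Rightarrow\ \chi_iA_i(y)>0,\qquad p_i(y')\le p_i(y)\ \Rightarrow\ \chi_iA_i(y')<0.\tag{5}$$

**Environments.** It suffices to prove Theorem 1 for finite $T$. Values are bounded, so the hazards of both structures lie in a compact subinterval of $(0,\infty)$. An *environment* is a triple $\zeta=(X_0,S,q)$, where $q\in L^1[0,T]$ has all components in that interval. Environments form a standard Borel space $\mathbb E$.

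Put $r_t(x)=\sum_iq_{it}(x)$. Consider a path $\mathsf x$ on which firm $i_j$ switches at time $t_j$. Its density given $\zeta$ is
$$L(\mathsf x)=1\{X_0=\mathsf x_0\}\prod_jq_{i_jt_j}(\mathsf x_{t_j-})\,\exp\Big(-\int_0^Tr_t(\mathsf x_t)\,dt\Big).$$
The reference measure is counting measure on sequences of states times Lebesgue measure on jump times.

Fix a Borel set $\mathbb E_0\subset\mathbb E$. Call a finite signed measure $\nu$ on $\mathbb E_0$ *invisible* if, for every bounded Borel $\varphi$,
$$\int\varphi(S)L(\mathsf x)\,d\nu=0\quad\text{for almost every }\mathsf x.$$
If $\mu$ and $\mu'$ are the laws of $\zeta$ in two observationally equivalent structures, then $\mu-\mu'$ is invisible. Integrating over $\mathsf x$ shows that an invisible measure has total mass zero.

Call a bounded Borel function $Z$ on $\mathbb E_0$ a *multiplier* if $Z\nu$ is invisible whenever $\nu$ is. Multipliers form an algebra that contains the constants and is closed under bounded pointwise limits. By the monotone class theorem, any bounded function measurable with respect to a family of multipliers is a multiplier. Bounded functions of $X_0$, and bounded functions of $S$, are multipliers by definition.

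**Cycle weights.** The *weight* $w_t(\ell)$ of a closed walk $\ell$ on $\{0,1\}^N$ is the product of the time-$t$ hazards of its steps. A *tour* is a closed walk that visits every state. Let $\mathcal C$ be the σ-field generated by $X_0$, $S$ and the integrals $\int_Iw_t(\tau)\,dt$, over all tours $\tau$ and all intervals $I$ with rational endpoints. It is countably generated.

Call a bounded process *known* if it is measurable with respect to $\mathrm{Borel}[0,T]\otimes\mathcal C$. We identify processes that agree for almost every $t$ at each $\zeta\in\mathbb E_0$. Tour weights are known, by Lebesgue's differentiation theorem. Splicing a closed walk $\ell$ into a tour gives another tour, so $w_t(\ell)$ is a ratio of tour weights and is also known. In particular, each $p_{it}(y)$ is known.

**Lemma 1.** *(a) Every bounded $\mathcal C$-measurable function is a multiplier.*

*(b) Let $B_t\in\{0,1\}$ be known, and suppose that $B_tq_{it}(x)$ and $B_tq_{it}(x^i)$ are known on $\mathbb E_0$. Then, for every tour $\tau$ and interval $I$, the following is a multiplier:*
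$$\int_IB_t\,w_t(\tau)\,\big[r_t(x)-r_t(x^i)\big]\,dt.$$

*Proof.* Fix an invisible $\nu$, a bounded $\varphi$, an interval $I$ and a tour $\tau$ with $k$ steps.

(a) Let $0=z_0<z_1<\dots<z_k<1$ and $\delta=1/n$. Call $t$ admissible for a path $\mathsf x$ if $[t,t+\delta]$ lies in $(0,T)$ and contains no jump of $\mathsf x$. For such $t$, let $\mathsf x^\circ$ agree with $\mathsf x$ outside this interval. Inside it, let $\mathsf x^\circ$ run once around $\tau$, starting from $\mathsf x_t$ and jumping at the times $t+\delta z_1,\dots,t+\delta z_k$.

For fixed $t$ and $\delta$, the map $(\mathsf x,z)\mapsto\mathsf x^\circ$ pulls null sets back to null sets. By Fubini's theorem we can fix $z$ so that $\int\varphi L(\mathsf x^\circ)\,d\nu=0$ for all $n$ and almost every admissible $(\mathsf x,t)$. Uniformly in $\zeta$,
$$L(\mathsf x^\circ)=L(\mathsf x)\,(1+O(\delta))\prod_{j=1}^k\big(\text{hazard of step }j\text{ at time }t+\delta z_j\big).$$

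Integrate over admissible $t\in I$. The omitted times have measure $O(\delta)$. Translation is continuous in $L^1$ and hazards are bounded, so for each $\zeta$ the integral of the product tends to $\int_Iw_t(\tau)\,dt$. Dominated convergence gives
$$\int\varphi L(\mathsf x)\Big(\int_Iw_t(\tau)\,dt\Big)d\nu=0\quad\text{for almost every }\mathsf x.$$
So the generators of $\mathcal C$ are multipliers, which proves (a).

(b) By (a), and because $\mathcal C$ is countably generated, the measure $L(\mathsf x)\nu$ vanishes on $\mathcal C$ for all $\mathsf x$ outside a single null set.

The path $\mathsf x^\circ$ is in state $x$ during $(t+\delta z_j,t+\delta z_{j+1})$ for some $j<k$ that depends only on $\mathsf x_t$. For each $j$ choose $z_j<z'_j<z''_j<z_{j+1}$. Let $\mathsf x^+$ be $\mathsf x^\circ$ with an extra visit to $x^i$, lasting from $t'=t+\delta z'_j$ to $t''=t+\delta z''_j$. As in (a), we can fix $(z,z',z'')$ so that both paths avoid the null set, for all $n$ and almost every admissible $(\mathsf x,t)$. We have
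$$L(\mathsf x^+)=L(\mathsf x^\circ)\,q_{it'}(x)\,q_{it''}(x^i)\exp\int_{t'}^{t''}\big[r_s(x)-r_s(x^i)\big]ds.$$

Integrate $\varphi B_{t'}B_{t''}/[q_{it'}(x)q_{it''}(x^i)]$ against $L(\mathsf x^+)\nu$, and integrate $\varphi B_{t'}B_{t''}$ against $L(\mathsf x^\circ)\nu$. Using the known versions, both integrands are bounded and $\mathcal C$-measurable, so both integrals vanish. Subtracting, we obtain for almost every admissible $(\mathsf x,t)$
$$\int\varphi L(\mathsf x^\circ)\,B_{t'}B_{t''}\,\frac{\exp\int_{t'}^{t''}[r_s(x)-r_s(x^i)]\,ds-1}{t''-t'}\,d\nu=0.$$
For each $\zeta$, the fraction converges boundedly in $L^1(dt)$ to $r_t(x)-r_t(x^i)$, and $B_{t'}B_{t''}$ converges in the same sense to $B_t$. Integrating over $t\in I$ and passing to the limit as in (a) proves (b). ∎

**Lemma 2.** *Let $\mu$ and $\mu'$ be probability laws with $\mu-\mu'$ invisible. Let $B_t\in\{0,1\}$, $Z_t\in\{-1,1\}$ and $f_t$ be known. On $\{B_t=1\}$, suppose that $q_{it}(x)=f_t$ almost everywhere under $\mu$, and that $Z_t[q_{it}(x)-f_t]\ge0$ almost everywhere under $\mu'$. Then $q_{it}(x)=f_t$ almost everywhere on $\{B_t=1\}$ under $\mu'$ as well.*

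*Proof.* By Lemma 1(a), the two laws induce the same joint distribution of $X$ and the $\mathcal C$-measurable variables. They therefore give the same expectation to
$$\sum_{t:\,X_{t-}=x,\ X_t=x^i}B_tZ_t\;-\;\int_0^TB_tZ_tf_t\,1\{X_t=x\}\,dt.$$
Its conditional expectation given $\zeta$ is
$$\int_0^TB_tZ_t\,[q_{it}(x)-f_t]\,\Pr(X_t=x\mid\zeta)\,dt.$$
The integrand is zero under $\mu$ and nonnegative under $\mu'$, so it vanishes under $\mu'$ too. Finally, $\Pr(X_t=x\mid\zeta)>0$ for every $t>0$. ∎

Call a set $U$ of edges *thin* if it never contains both $(i,y)$ and $(i,y')$ with $y<y'$.

**Lemma 3.** *Let $N\ge2$. Let $q$ and $\tilde q$ be positive hazard arrays that give the same weight to every closed walk. Suppose that on every edge $\{x,x^i\}$ outside a thin set $U$, the two arrays have the same hazards and $r(x)-r(x^i)=\tilde r(x)-\tilde r(x^i)$. Then $q=\tilde q$.*

*Proof.* The ratios $\tilde q_i(x)/q_i(x)$ multiply to one along every closed walk. Hence $\tilde q_i(x)=q_i(x)h(x^i)/h(x)$ for some positive function $h$. Put
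$$\kappa(x)=\tilde r(x)-r(x)=\sum_iq_i(x)\big[h(x^i)/h(x)-1\big].\tag{6}$$
Let $D(x)$ be the set of firms $i$ with $h(x^i)\ne h(x)$. Let $D^+(x)\supset D(x)$ be the set of firms $i$ for which the pair $(h,\kappa)$ differs between $x$ and $x^i$. By hypothesis, all the corresponding edges lie in $U$. Suppose, for a contradiction, that $h$ is not constant.

*Step 1. If $i\in D(x)$ and $m\ne i$, then $m$ belongs to exactly one of $D(x)$ and $D(x^i)$. The same holds for $D^+$.*

Consider the square $\{x,x^i,x^m,x^{im}\}$. A thin set cannot contain two opposite edges of a square. So $h$ does not change along the other edge of firm $i$, and it changes along at most one edge of firm $m$. A function cannot change along exactly one edge of a cycle, so $h$ changes along exactly one edge of firm $m$. The same reasoning applies to $(h,\kappa)$.

*Step 2. $\kappa(x)\ne0$ if and only if $D(x)\neq\emptyset$.*

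If $i,m\in D(x)$ are distinct, then $h$ does not change along the two opposite edges of their square, so $h(x^i)=h(x^{im})=h(x^m)$. All the nonzero terms in (6) therefore have the same sign.

*Step 3. $D(x)\neq\emptyset$ for every $x$.*

Let $i\in D(x)$, and consider any neighbor $x^m$. If $m\in D(x)$, then $m\in D(x^m)$. If $m\notin D(x)$, Step 1 gives $m\in D(x^i)\subset D^+(x^i)$. Step 1 for $D^+$ then gives $m\notin D^+(x)$. Thus $\kappa(x^m)=\kappa(x)\ne0$, and $D(x^m)\neq\emptyset$ by Step 2. The claim follows because the cube is connected.

*Step 4. Contradiction.*

Call $x$ a *spike* if $D(x)$ contains every firm. Take $i\in D(\mathbf 0)$. We claim that $\mathbf 0$ or $\mathbf 0^i$ is a spike. Otherwise there are $m\notin D(\mathbf 0)$ and $k\notin D(\mathbf 0^i)$. Step 1 gives $m\in D(\mathbf 0^i)$ and $k\in D(\mathbf 0)$, so $i$, $m$ and $k$ are distinct. Step 1 applied to firm $m$ at $\mathbf 0^i$ gives $k\in D(\mathbf 0^{im})$. Then $U$ contains both $(k,\mathbf 0)$ and another edge of firm $k$, contrary to thinness.

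By symmetry, some spike is equal or adjacent to $\mathbf 1$. The edge of firm $i$ at that spike lies in $U$. By thinness, $(i,\mathbf 0)$ is the only edge of firm $i$ in $U$. So that spike is $\mathbf 0$ or $\mathbf 0^i$, which forces $N=2$. But when $N=2$, the state opposite a spike has $D=\emptyset$, contrary to Step 3. ∎

### A.2 Proof of Theorem 1

Let $\mu$ and $\mu'$ be the laws of $\zeta$ in the two structures. By Lemma 1(a), they agree on $\mathcal C$. We use the fact that an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (Kechris, 1995, Corollary 15.2).

**Part (a).** Fix $i$, and let $B_t=1\{p_{it}(\mathbf 0)\le p_{it}(\mathbf 1)\}$. Write $p=p_{it}(\mathbf 0)$. By (4) and (5), on $\{B_t=1\}$ the entry hazard $q_{it}(0,\mathbf 0)$ equals
$$f_t=\sqrt p\,e^{\chi_i\alpha_i(p,c_i)}\ \text{ under }\mu,\qquad f'_t=\sqrt p\,e^{\chi'_i\alpha_i(p,c'_i)}\ \text{ under }\mu',$$
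and the exponents are nonzero. Both processes are known. Apply Lemma 2 with $Z_t=1$ if $f'_t\ge f_t$ and $Z_t=-1$ otherwise. It gives
$$\chi_i\alpha_i(p,c_i)=\chi'_i\alpha_i(p,c'_i)\ne0$$
almost everywhere on $\{B_t=1\}$. On $\{B_t=0\}$, the same argument for the edge $(i,\mathbf 1)$ gives this equality with $p=p_{it}(\mathbf 1)$. At least one of the two sets has positive measure. Hence $\chi_i=\chi'_i$, and $c_i=c'_i$ because $\alpha_i$ is strictly decreasing in the cost.

**Part (b).** Let $\mathbb E_0$ be the Borel set of environments whose hazards satisfy (4) and Assumption 4 at almost every $t$, with the common values $(c,\chi)$. Both laws are concentrated on $\mathbb E_0$.

Call the edge $(i,y)$ *resolved* at $t$ if $p_{it}(y)\le p_{it}(y')$ for some $y'$ with $y'>y$ or $y'<y$. This is a known event. By (4) and (5), both hazards on a resolved edge are known on $\mathbb E_0$. Whenever $y<y'$, at least one of $(i,y)$ and $(i,y')$ is resolved. So the unresolved edges form a thin set.

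Consider the following countable family of multipliers. It contains a countable set of generators of $\mathcal C$. It also contains the integrals in Lemma 1(b) for one fixed tour, every edge and every rational interval, with $B_t$ the indicator that the edge is resolved.

Suppose that two environments in $\mathbb E_0$ agree on this family. They have the same $X_0$ and $S$. At almost every $t$ they have the same cycle weights, and hence the same resolved edges and the same hazards on those edges. Since tour weights are positive, they also have the same differences $r_t(x)-r_t(x^i)$ across those edges. By Lemma 3, the two environments coincide.

The family thus separates the points of $\mathbb E_0$, so it generates the Borel σ-field. Every bounded Borel function $Z$ on $\mathbb E_0$ is therefore a multiplier. Invisible measures have total mass zero, so $\int Z\,d(\mu-\mu')=0$ for all such $Z$. Hence $\mu=\mu'$.

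**Part (c).** Suppose that $\mu$ has no mirror states. Under $\mu$, each entry hazard $q_{it}(0,y)$ then equals a Borel function $f_t$ of the time-$t$ products, and $f_t$ is known. By (4), $f_t$ is one of the two numbers $\sqrt p\,e^{\pm\alpha_i(p,c_i)}$, where $p=p_{it}(y)$. This last statement concerns known processes, so it also holds under $\mu'$.

Since $c_i=c_i'$, the entry hazard under $\mu'$ is either $f_t$ or $p/f_t$. Apply Lemma 2 with $B_t=1$, and with $Z_t=1$ if $p/f_t\ge f_t$ and $Z_t=-1$ otherwise. It shows that the entry hazard is $f_t$. So $\zeta$ is the same $\mathcal C$-measurable function under both laws, and $\mu=\mu'$. ∎

This proof uses only (4), the sign restrictions, and the fact that hazards are bounded above and away from zero. It does not use the Bellman equation or any regularity of the hazards in time.

### A.3 Proof of Theorem 2

We use a standard representation of linear backward equations.

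**Lemma 4.** *Let a bounded vector process $Y$ have driver $b_t+(\Lambda_t-K_t)Y_t$, with bounded progressively measurable coefficients. Suppose $\Lambda_t$ is an intensity matrix and $K_t$ is diagonal with entries at least $\underline k>0$. Let $\Psi$ solve $\partial_s\Psi_{t,s}=\Psi_{t,s}(\Lambda_s-K_s)$ with $\Psi_{t,t}=I$. Then*
$$Y_t=\mathrm E\Big[\int_t^T\Psi_{t,s}b_s\,ds+\Psi_{t,T}Y_T\,\Big|\,\mathcal G_t\Big].$$
*Moreover, $|Y|\le\sup|b|/\underline k$. If $b\ge0$ then $Y\ge0$, and if $b>0$ then $Y>0$.*

*Proof.* By the product rule, $\Psi_{t,s}Y_s+\int_t^s\Psi_{t,s'}b_{s'}\,ds'$ is a martingale in $s$. The matrix $\Psi_{t,s}$ is nonnegative, and its row sums lie in $(0,e^{-\underline k(s-t)}]$. The remaining claims follow by letting $T\to\infty$. ∎

Fix firm $i$, and treat functions of $y$ as vectors. Put $W_t=V_{it}(0,\cdot)$, $u_t=u_{it}(1,\cdot)$ and $g^a_t=\lambda_iG(v_{it}(a,\cdot))$. Let $R^a_t$ be the rivals' intensity matrix when $x_i=a$. By (1), the objects $d_t$, $g^a_t$ and $R^a_t$ are fixed functions of $q_t$. By (2), $W$ has driver $g^0+(R^0-\rho)W$, and $d$ has driver
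$$u+g^1-g^0+(R^1-\rho)d+(R^1-R^0)W.\tag{7}$$

Apply Lemma 4 to $W$, and define
$$b^T_t=g^1_t-g^0_t+(R^1_t-\rho)d_t+(R^1_t-R^0_t)\int_t^T\Psi_{t,s}g^0_s\,ds.$$
This is a function of the hazard path on $[t,T]$. Take $t_1<t_2<T$ and an event $E$ determined by $X_0$ and $(S_s,q_s)_{s\le t_1}$. By (7) and iterated expectations,
$$\mathrm E\Big[1_E\int_{t_1}^{t_2}u_t\,dt\Big]=\mathrm E\Big[1_E\Big(d_{t_1}-d_{t_2}-\int_{t_1}^{t_2}b^T_t\,dt\Big)\Big]-\mathrm E\Big[1_E\int_{t_1}^{t_2}(R^1_t-R^0_t)\Psi_{t,T}W_T\,dt\Big].$$

By Theorem 1, the first term on the right is the same in both structures. The integrand in the second term is bounded by $2\bar\lambda\bar Ve^{-\rho(T-t)}$. Consequently, for each $y$,
$$\Big|\mathrm E\,1_E\int_{t_1}^{t_2}\big[\hat u_{it}(y)-\hat u'_{it}(y)\big]dt\Big|\le\mathrm E\,1_E\int_{t_1}^{t_2}4\bar\lambda\bar Ve^{-\rho(T-t)}\,dt.$$
This inequality extends to finite disjoint unions of the sets $(t_1,t_2]\times E$, and then to all predictable sets by the monotone class theorem. The pointwise bound follows. For an unbounded window, let $T\to\infty$. ∎

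### A.4 Proof of Proposition 1

**Part (a).** Let $m$ be the rival of firm $i$, and put
$$Y^a=\frac{V_i(a,0)-V_i(a,1)}{\theta_{RN}\ln2}.$$
Let $\gamma^a$ be the sum of the rival's entry and exit hazards when $x_i=a$. By (3), this sum is at most $\lambda_m$. It is smallest when the product is largest, which by (4) occurs at $A=0$. Thus
$$\lambda_m\ge\gamma^a\ge\frac{2\lambda_m}{1+e^{\theta_{EC}/2}}\ge\frac{\lambda_m}{2}.$$

By (2) and $0\le G'\le1$, the process $Y^a$ has driver
$$a-(\rho+\gamma^a)Y^a+k^a(Y^{1-a}-Y^a)$$
for adapted $k^a\in[0,\lambda_i]$. Lemma 4 gives $0\le Y^a\le1/(\rho+\lambda_m/2)$. The difference $Y^1-Y^0$ has driver
$$\big[1-(\gamma^1-\gamma^0)Y^1\big]-(\rho+\gamma^0+k^0+k^1)(Y^1-Y^0).$$
The bracket is at least $\rho/(\rho+\lambda_m/2)>0$. So $Y^1-Y^0>0$ by Lemma 4. This difference equals $[d_i(0)-d_i(1)]/(\theta_{RN}\ln2)$.

**Part (b).** Write $\theta=\theta_{RN}$. All implied constants depend only on $N$, $\rho$ and the arrival rates.

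By (2), the array $V_i(a,y)-V_i(a,y')$ satisfies the hypotheses of Lemma 4 on triples $(a,y,y')$, with $K=\rho I$ and $|b|\le|\theta|\ln N$. Here $y$ and $y'$ each move according to $R^a$, and $a$ switches at a rate in $[0,\lambda_i]$ given by a difference quotient of $\lambda_iG$. All these value differences are therefore $O(\theta)$, for every firm. It follows that
$$q_m(x)=\bar q_m(x_m)+O(\theta),\qquad\text{where }\bar q_m(a)=q_m(a,\mathbf 0).$$

Let $\bar R$ be the rivals' intensity matrix built from $\bar q$. Then $(R^1-R^0)W$ and $(R^1-\bar R)d$ are both $O(\theta^2)$, being sums of products of a hazard difference and a value difference.

Fix a rival $m$, and put $\Gamma(y)=[d(y)-d(y^m)]/\theta$ for $y_m=0$. The term $g^1-g^0$ in (7) is a decreasing Lipschitz function of $d$. Hence $\Gamma(y)$ has driver
$$\ln\frac{2+|y|}{1+|y|}+O(\theta)+\sum_{l\ne i,m}\bar q_l(y_l)\big[\Gamma(y^l)-\Gamma(y)\big]-\big[\rho+\bar q_m(0)+\bar q_m(1)+k(y)\big]\Gamma(y),$$
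with $k(y)\in[0,2\lambda_i]$. For small $|\theta|$, the first two terms have a positive sum. Lemma 4 gives $\Gamma>0$. ∎

### A.5 Proof of Proposition 2

*Step 1. Compactness.* Write $G(v_i(x))$ as $G(-c_i(1-x_i))$ plus a multiple in $[0,1]$ of $V_i(x^i)-V_i(x)$. Lemma 4 then bounds the values, and hence their drivers, uniformly on $\mathcal S_C$. So the hazards of each firm $i$ lie in a fixed compact subset of $(0,\lambda_i)$. Give hazard paths the norm $\|q\|=\int_0^\infty e^{-t}|q_t|\,dt$.

Let $n(t)$ be the second moment of the martingale part of $V_{it}(x)$. It is increasing and $O(1+t^2)$. The martingale's mean squared increments satisfy
$$\int_0^\infty e^{-t}[n(t+\delta)-n(t)]\,dt\le(e^\delta-1)\int_0^\infty e^{-t}n(t)\,dt=O(\delta).$$
Since $F$ is locally Lipschitz, the moving average $q^\delta_t=\delta^{-1}\int_t^{t+\delta}q_s\,ds$ satisfies $\mathrm E\|q-q^\delta\|=O(\sqrt\delta)$, uniformly on $\mathcal S_C$.

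For fixed $\delta$, the paths $q^\delta$ are uniformly bounded and uniformly Lipschitz, so they lie in a compact set. The laws of $(X_0,q)$ are therefore totally bounded in the Wasserstein metric. Hence the pairs consisting of $c$ and the law of $(X_0,q)$ have a compact closure $\mathcal K$.

*Step 2. Continuous inversion.* For each of the finitely many vectors $\chi$, equation (4) and the margin condition say that a bounded, continuous, nonnegative functional of $(c,q)$ has mean zero. Each element of $\mathcal K$ therefore satisfies them for some $\chi$.

Enumerate as $E_1,E_2,\dots$ the events that specify $X$ at finitely many dyadic times. The map from $\mathcal K$ to $(\Pr E_j)_j$ is continuous. It is injective by the proof of Theorem 1, applied with no covariates. Since $\mathcal K$ is compact, its inverse is uniformly continuous for the metric $\sum_j2^{-j}|P(E_j)-P'(E_j)|$.

Integrating (7) against $te^{-t}$ gives
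$$\bar u_i=\mathrm E\int_0^\infty e^{-t}\big[(1-t)d_t-t\,b^\infty_t\big]\,dt.$$
This is the mean of a bounded continuous functional of $q$. So $\beta$ extends continuously to $\mathcal K$.

*Step 3. The estimator.* Let $\hat P$ denote sample frequencies. From a countable dense subset of $\mathcal K$, choose the first element that minimizes $\sum_j2^{-j}|\hat P(E_j)-P(E_j)|$ to within $1/M$. The sum runs over the events observed in the sample. Let $\hat\beta_M$ be the value of $\beta$ at this element.

At the truth, the criterion has mean at most $M^{-1/2}$. The total weight of the unobserved events tends to zero. So the distance between the fitted and true probabilities tends to zero in mean, uniformly on $\mathcal S_C$. Step 2 completes the proof. ∎

### A.6 Proof of Proposition 3

The construction is an intertwining in the sense of Rogers and Pitman (1981). Let $q_0$ and $q_1$ be the entry and exit hazards, and put $p=q_0q_1$.

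For fixed $p$, the left side of (4) increases continuously to $+\infty$ as $|A|$ rises to its upper limit. So for $c'<c$ the numbers $h_\pm=\sqrt p\,e^{\pm\alpha(p,c')}$ exist and satisfy $h_-<q_0<h_+$. In latent state $\xi\in\{+,-\}$, give the firm entry hazard $h_\xi$ and exit hazard $p/h_\xi$. Let $J_0$ and $J_1$ be the diagonal matrices of these entry and exit hazards.

Choose a probability row vector $\nu_0$ with $\sum_\xi\nu_0(\xi)h_\xi=q_0$, and put $\nu_1(\xi)=\nu_0(\xi)h_\xi/q_0$. Draw $\xi_0$ from $\nu_{X_0}$. Thereafter redraw $\xi$ at rate $q_0+q_1$ from the distribution $(q_1\nu_0+q_0\nu_1)/(q_0+q_1)$, independently of the firm's moves. If $\Lambda$ is the intensity matrix of $\xi$, direct calculation gives, for $a=0,1$,
$$\nu_aJ_a=q_a\nu_{1-a},\qquad\nu_a(\Lambda-J_a)=-q_a\nu_a.$$

The density of a path of $X$ is a product of factors $e^{t(\Lambda-J_a)}$ and $J_a$, multiplied on the left by $\nu_{X_0}$ and on the right by a vector of ones. By these identities, it equals the density of the Markov chain with hazards $q_0$ and $q_1$.

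It remains to supply payoffs. Set $d(\xi)=-F^{-1}(p/(\lambda h_\xi))$, so that (1) holds with entry cost $c'$. Then set $W=(\rho-\Lambda)^{-1}g^0$ and $u=(\rho-\Lambda)d-g^1+g^0$, so that (2) holds. ∎

### A.7 Proof of Proposition 4

Let a market's type be a target history $\mathsf b=(b_0,\dots,b_n)$, revealed to the firms at date 0. Set $a_0=b_0$. Set $\omega_{it}=\Omega(2b_{it}-1)$ for $1\le t\le n$, and $\omega_{it}=0$ afterwards. Counting the date, capped at $n+1$, as a state variable, each type defines a finite-state game. Such a game has a Markov perfect equilibrium (Aguirregabiria and Mira, 2007). Select one for each type.

Firm $i$'s value differs from the discounted sum of the remaining terms $\max\{\omega_{is},0\}$ by an amount bounded uniformly in $\Omega$. The upper bound holds because all other payoffs are bounded or integrable. The lower bound holds because the firm can always follow the sign of $\omega_{is}$.

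It follows that the difference between its choice-specific values is $\omega_{it}+O(1)$. Let $P_\Omega$ be the stochastic matrix giving the probability of each history under each type. Then $P_\Omega\to I$ as $\Omega\to\infty$.

Let $f$ be the given strictly positive distribution, written as a row vector. For large $\Omega$, the vector $fP_\Omega^{-1}$ is positive and sums to one. Using it as the distribution of types reproduces $f$ exactly. ∎
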